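# GRAPH NEURAL NETWORKS CAN COUNT SUBSTRUCTURES UNLESS THEIR COLORS REPEAT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Message passing graph neural networks (GNNs) cannot count cycles on all graphs. Pellizzoni, Schulz and Borgwardt proved that they nevertheless realize every local function on an *identifiable* set of graphs, with $\ell$ layers and $O(\eta^2\ell)$ parameters, where $\eta$ is the number of Weisfeiler–Leman (WL) colors in the set. Their network stores one answer per color. We show that both the assumption and the stored answers are needed only near a *repetition*, a short path on which a sequence of WL colors occurs twice in a row. Everywhere else, one formula gives the exact count of every small connected pattern, including cyclic and induced ones. For fixed pattern size, degree and alphabet, this reduces the number of parameters to $O(\rho+\ell\operatorname{polylog}\eta)$ and the pseudo-dimension from $\eta+1$ to $O(\rho+1)$, where $\rho\le\eta$ counts the colors that occur near repetitions. The main ingredient is a structural theorem: color refinement turns nonrepetitive colorings into centered ones, in a number of rounds independent of the order and degree of the graph.

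## 1 INTRODUCTION

A message passing GNN gives the same output at a node of a graph and at the corresponding nodes of any covering graph. Since passing to a cover can destroy short cycles, most subgraph counts are out of reach in the worst case (Chen et al., 2020). On molecular data, however, GNNs predict these counts well.

Pellizzoni et al. (2025), henceforth PSB, explain this by a property of the data. They call a set of graphs $(\ell,k)$-identifiable if the depth-$\ell$ WL color of a node determines its neighborhood of radius $k$. Their main theorem (PSB, Theorem 2) realizes every $k$-local function on such a set with $O(\eta^2\ell)$ parameters, and they bound the pseudo-dimension of the resulting model by $\eta+1$.

This leaves two questions. Identifiability compares all pairs of nodes in the set, so what property of a single graph makes it hold? And since $\eta$ can be doubly exponential in $\ell$, can a network compute the counts without tabulating them? We answer both in terms of repetitions. Our contributions are as follows.

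(1) We give an exact formula that reduces cyclic patterns to their spanning trees, for colorings that we call *anchored* (Theorem 1).

(2) We prove that color refinement makes square-free colorings anchored (Theorem 2). Consequently, counting and identifiability can fail only near repetitions (Theorem 3, Corollary 2).

(3) We strengthen the main theorem of PSB and their sample complexity bound (Theorems 4 and 5), as shown in Table 1. Identifiability alone cannot give polylogarithmic size (Proposition 1).

Table 1: Realizing $k$-local functions with $\ell$ layers, for fixed $k$, degree and alphabet. Of the $\eta$ colors, $\rho$ occur near a repetition.

| | PSB, Theorems 2 and 3 | This paper |
|---|---|---|
| Assumption imposed on | all $\eta$ colors | $\rho$ colors |
| Parameters | $O(\eta^2\ell)$ | $O(\rho+\ell\operatorname{polylog}\eta)$ |
| Pseudo-dimension | at most $\eta+1$ | $O(\rho+1)$ |

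### 1.1 RELATED WORK

**Subgraph counting and GNNs** Color refinement determines homomorphism counts from trees (Dvořák, 2010; Dell et al., 2018), and the patterns it counts on all graphs are known (Arvind et al., 2020). Beyond the worst case, PSB also detect "quite-colorful" copies of trees by adapting color coding (Alon et al., 1995). Their extension to cyclic patterns has weaker guarantees. Nerem et al. (2026) detect colorful trees with width exponential in the pattern size. Dai et al. (2026) learn such tasks from final labels, with bounds that depend on the number of unfolding types. Cycles can be recognized once nearby nodes have distinct random features (Sato et al., 2021). We use no added features and allow nearby nodes to be symmetric.

**Nonrepetitive and centered colorings** Nonrepetitive graph colorings were introduced by Alon et al. (2002). Centered colorings (Nešetřil & Ossona de Mendez, 2006) are a standard tool for counting subgraphs in sparse graphs, and they are easily seen to be nonrepetitive. The closest converse we know is that classes with bounded nonrepetitive chromatic number have bounded expansion, and so admit *some* centered colorings with few colors (Nešetřil et al., 2012). A GNN needs a coloring that it can compute, which is what Theorem 2 supplies.

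**Borrowed techniques** The minimum over spanning trees is used as an upper bound for cyclic database queries (Deeds et al., 2023); our contribution is a condition for exactness. Simulating WL by hashing in polylogarithmic size is due to Aamand et al. (2022). We encode multisets by power sums as in Zaheer et al. (2017), and count sign patterns as in Goldberg & Jerrum (1995) and Morris et al. (2023).

## 2 PRELIMINARIES

Graphs are finite, simple and node-labeled, and paths have distinct nodes. A *pattern* is a connected labeled graph with a root. We write $\mathrm{sub}(P,G,u)$ and $\mathrm{ind}(P,G,u)$ for the numbers of subgraph isomorphisms and induced subgraph isomorphisms from $P$ to $G$ that send the root to $u$. Summing over $u$ gives graph-level counts. The ego-net $\mathrm{EGO}^k_u(G)$ is induced by the nodes within distance $k$ of $u$ and is rooted at $u$. A function of $(G,u)$ is *$k$-local* if it depends only on the isomorphism class of this ego-net.

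**Color refinement** For a node coloring $c$, put $c_0=c$ and
$$c_{j+1}(v)=\big(c_j(v),\{\!\{c_j(w):w\in\mathcal N(v)\}\!\}\big).$$
We call $c$ *stable* if $c$ and $c_1$ induce the same partition. Write $v\equiv_jv'$ if $c_j(v)=c_j(v')$. We will often use the lifting property
$$v\equiv_{j+1}v'\text{ and }w\in\mathcal N(v)\implies w\equiv_jw'\text{ for some }w'\in\mathcal N(v').\tag{L}$$
The depth-$j$ *unfolding* at $v$ is the tree whose root is $v$ and whose subtrees are the depth-$(j-1)$ unfoldings at the neighbors of $v$. Colored by $c$, it carries the same information as $c_j(v)$. For a set $S$ of colors, $G[S]$ is the subgraph induced by the nodes with colors in $S$.

**Types and identifiability** Refining the labels gives the colorings $\mathrm{WL}^j$. Fix $\ell\ge1$ and a possibly infinite set $\mathcal G$ of graphs, with degrees at most $\Delta\ge2$, in which $\sigma$ labels occur. The *type* of a node is its $\mathrm{WL}^\ell$ color, or equivalently its universal cover truncated at depth $\ell$ (Krebs & Verbitsky, 2015). Let $\eta$ be the number of types in $\mathcal G$. The set is *$(\ell,k)$-identifiable* if nodes of equal type have isomorphic $k$-ego-nets.

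**Graph neural networks** We use the model of PSB. Starting from one-hot labels $h^0_v$, layer $t$ computes
$$h_v^t=\mathrm{mlp}_t\Big(h_v^{t-1}\,\Big\|\sum_{w\in\mathcal N(v)}h_w^{t-1}\Big),$$
where $\mathrm{mlp}_t$ is a ReLU network of any depth. All weights and biases count as parameters. The graph-level output is $\sum_vh_v^\ell$.

## 3 A SPANNING TREE FORMULA FOR CYCLIC PATTERNS

To recognize a cycle, a network must know that a walk has returned to its starting node. Distinct colors everywhere would guarantee this, but much less is needed.

**Definition 1.** *An anchor of a set $S$ of colors is a color in $S$ that occurs at most once in each component of $G[S]$. A coloring is $s$-anchored if every nonempty set of at most $s$ colors has an anchor. It is $s$-centered if, in every connected subgraph with at most $s$ colors, some color occurs exactly once.*

An $s$-anchored coloring is $s$-centered. Both properties pass to finer colorings.

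Let $F$ be a connected graph with root $p$, and let $\psi$ assign colors to its nodes. Let $\hom_\psi(F,u)$ count the homomorphisms $\phi:F\to G$ with $\phi(p)=u$ and $c\circ\phi=\psi$.

For $x\in V_F$, put $\chi_x(v)=1$ if $c(v)=\psi(x)$ and $v$ has a neighbor of color $\psi(y)$ for every neighbor $y$ of $x$ in $F$. Otherwise put $\chi_x(v)=0$. On a spanning tree $T$ of $F$, rooted at $p$, run the dynamic program
$$D_x(v)=\chi_x(v)\prod_{y\in\mathrm{children}(x)}\ \sum_{w\in\mathcal N(v)}D_y(w),\qquad t_\psi(F,T,u)=D_p(u).$$
This is a message passing computation, and its result depends only on $c_{|V_F|}(u)$.

**Theorem 1.** *If $c$ is $s$-anchored and $\psi$ uses at most $s$ colors, then*
$$\hom_\psi(F,u)=\min_{T\text{ spanning tree of }F}t_\psi(F,T,u).$$

For example, let $F$ and $G$ be hexagons colored $abcdcb$, as in a phenyl group, and rooted at $a$. Deleting a $bc$ edge gives $t_\psi=8$. Deleting any other edge gives $4$, the true number of homomorphisms.

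Property (L) transfers walks between equivalent nodes. Theorem 1 lets us transfer paths.

**Corollary 1.** *Let $c$ be $s$-anchored and $v\equiv_nv'$. If a path with at most $n$ nodes and at most $s$ colors starts at $v$, then a path with the same color sequence starts at $v'$.*

## 4 IDENTIFIABILITY WITHOUT REPETITIONS

We now show that anchors appear by themselves once a simple obstruction is excluded.

**Definition 2.** *A square of period $t$ is a path $v_1,\dots,v_{2t}$ with $c(v_i)=c(v_{i+t})$ for all $i\le t$. A repetition is either a square of period at least $2$ or a monochromatic path on three nodes. The latter is assigned period $1$.*

An $s$-centered coloring has no square of period at most $s$. The converse fails, as the square-free path $cbabcba$ shows. After refinement it holds, up to a factor of two in the period.

**Theorem 2.** *Let $s\ge2$ and $j=5\binom s2$. If $c$ has no square of period at most $2s-2$, then $c_j$ is $s$-anchored.*

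The proof is an induction on $s$. Anchors for $s$ colors allow us to copy paths by Corollary 1. If a connected subgraph with $s+1$ colors had no unique color, a path and its copy would join into a square.

Combining Theorems 1 and 2 gives a local counting rule. It also tolerates isolated monochromatic edges, such as the one in a pentagon colored $abccb$.

**Theorem 3.** *Let $\kappa\ge2$, $s=\lfloor3\kappa/2\rfloor$ and $j=5\binom s2$. There is an algorithm with the following property. Suppose that the colors $c$ include the labels, and that $\mathrm{EGO}_u^{6\kappa^2}(G)$ contains no repetition of period at most $3\kappa$. Given a pattern $P$ with at most $\kappa$ nodes, and the depth-$s$ unfolding at $u$ annotated with the labels, $c$ and $c_j$, the algorithm returns $\mathrm{sub}(P,G,u)$ and $\mathrm{ind}(P,G,u)$. It uses colors only in equality tests and takes $2^{O(\kappa^2)}\Delta^{O(\kappa)}$ operations.*

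Since $j+s\le6\kappa^2$, the annotated unfolding is determined by $c_{6\kappa^2}(u)$. This motivates the next definition.

**Definition 3.** *Let $r=6\kappa^2$. A node $u$ of $G$ is repetitive if $\ell<r$, or if $\mathrm{EGO}^r_u(G)$, colored by $\mathrm{WL}^{\ell-r}(G,\cdot)$, contains a repetition of period at most $3\kappa$. A type is repetitive if some repetitive node in $\mathcal G$ has that type. We write $\rho$ for the number of repetitive types.*

**Corollary 2.** *(a) Suppose all $k$-ego-nets in $\mathcal G$ have at most $\kappa$ nodes. Then any two non-repetitive nodes of equal type have isomorphic $k$-ego-nets. In particular, $\rho=0$ implies $(\ell,k)$-identifiability.*

*(b) If two connected graphs have isomorphic universal covers and their stable WL colorings have no repetition, then they are isomorphic.*

The hypothesis cannot be weakened much. Compare a $\kappa$-cycle with distinct labels to the $2\kappa$-cycle that carries the same label sequence twice. No node-level GNN counts the first graph correctly in both. Yet the only repetitions present have period exactly $\kappa$ and span exactly two periods. So $3\kappa$ cannot be replaced by anything below $\kappa$, and it is not enough to forbid periodic paths longer than squares.

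## 5 SMALL GNNS FOR LOCAL FUNCTIONS

### 5.1 MODEL SIZE

We can now state the main result. Let $\mu$ be the number of isomorphism classes of $k$-ego-nets in $\mathcal G$.

**Theorem 4.** *Let $f$ be either*

*(i) $\mathrm{sub}(P,\cdot,\cdot)$ or $\mathrm{ind}(P,\cdot,\cdot)$, for a pattern $P$ with at most $\kappa$ nodes, or*

*(ii) any $k$-local function, where all $k$-ego-nets in $\mathcal G$ have at most $\kappa$ nodes.*

*An $\ell$-layer GNN realizes $f$ on $\mathcal G$ if and only if $f$ is constant on each repetitive type. When this holds,*
$$O(\rho+\sigma)+\Big(\ell+2^{O(\kappa^2)}\Delta^{O(\kappa)}\Big)\log^{O(1)}(2\eta\Delta)$$
*parameters suffice in case (i), and $O(\mu)$ more suffice in case (ii).*

Case (ii) always applies with $\kappa=\Delta^{k+1}$, and $\mu$ is bounded in terms of $k$, $\Delta$ and $\sigma$. On an $(\ell,k)$-identifiable set, every $k$-local function is constant on every type. Theorem 4 therefore covers every instance of PSB's Theorem 2, with the same number of layers and the bound in Table 1.

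The gain can be exponential. Every graph of degree at most $\Delta$ has a square-free coloring with $O(\Delta^2)$ colors (Alon et al., 2002). Let $\mathcal G$ consist of all graphs of degree at most three with square-free labelings over a sufficiently large fixed alphabet. At $\ell=6\kappa^2$ we have $\rho=0$ and $\log\eta\le2^{O(\kappa^2)}$. Hence $2^{O(\kappa^2)}$ parameters count any given labeled $\kappa$-cycle on all of $\mathcal G$.

For comparison, take a square-free labeling of a large complete binary tree, and append to each label a left/right marker and an arbitrary bit. The roots of these trees show that $\eta\ge2^{2^\ell}$ at every depth $\ell$, and that identifiability requires $\ell\ge k$. A $\kappa$-cycle has radius $k=\lfloor\kappa/2\rfloor$, so any bound polynomial in $\eta$ under that hypothesis is doubly exponential in $\kappa$.

Some polynomial dependence on $\rho$ is unavoidable.

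**Proposition 1.** *For arbitrarily large $\eta$, there is a set of graphs with three labels and maximum degree three that is $(\ell,k)$-identifiable for some $\ell=O(\log\eta)$ and all $k$, and on which every GNN that counts triangles has $\Omega(\sqrt\eta/\log\eta)$ parameters.*

### 5.2 SAMPLE COMPLEXITY

The pseudo-dimension (Section A.2) improves in the same way.

**Theorem 5.** *In each case of Theorem 4, there is a class of GNNs of the stated size that contains $G\mapsto\sum_uf(G,u)$ for every realizable $f$ of that case. Its pseudo-dimension on $\mathcal G$ is $O(\rho+\kappa^2+\kappa\log\sigma)$ in case (i), and at most $\rho+\mu$ in case (ii). If all $W$ parameters of the architecture are allowed to vary, the pseudo-dimension is $O(W^2\log(\eta W))$.*

Thus, for $\rho=0$ and fixed $\kappa,\Delta,\sigma$, even the fully trainable architecture has pseudo-dimension polynomial in $\ell$ and $\log\eta$.

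**Comparison with previous work** The dynamic program of PSB requires pattern nodes at distance at least three to receive different colors. They ask how a pattern can be counted when some of its copies violate their condition after any number of rounds (PSB, Section 6.1). The path $bcdcb$ in the hexagon above is such a copy, because an automorphism exchanges its ends. Theorem 3 answers the question at all non-repetitive nodes, and does so for cyclic and induced patterns as well. Their guarantee concerns individual copies of trees and also applies near repetitions, so it remains complementary to ours.

### 5.3 EXTENSIONS

Most of the $6\kappa^2$ layers serve only to refine the colors. Suppose $l\ge1$, and $\mathrm{WL}^l$ is stable on each graph and has no repetition of period at most $3\kappa$. The equality tests in Theorem 3 can then use $c$ in place of $c_j$, so $l+\lfloor3\kappa/2\rfloor$ layers suffice.

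If preprocessing is allowed, repetitions can be removed altogether. Appending the coloring of Alon et al. (2002) to the labels costs $O(\log\Delta)$ bits per node. It gives $\rho=0$ simultaneously for all $\kappa$ and all $\ell\ge6\kappa^2$.

## 6 DISCUSSION AND CONCLUSIONS

Away from repetitions, identifiability is a theorem, and subgraph counts follow from one rule that is the same for all graphs. A GNN has to store answers only for the remaining types.

Several questions remain. The optimal period bound lies between $\kappa$ and $3\kappa$, and we do not know whether quadratically many extra layers are needed. Our results concern representation and sample complexity, and do not show that gradient descent finds the rule. We have not measured $\rho$ on benchmark data.

## A ADDITIONAL DETAILS

### A.1 ALGORITHMS AS RELU NETWORKS

A map between tuples of integers that takes $\tau$ bit operations, including input and output, is computed exactly by a ReLU network with $\tau^{O(1)}$ parameters. For integers $x$ and $q$, we have $\mathbb 1[x\ge q]=\mathrm{ReLU}(x-q+1)-\mathrm{ReLU}(x-q)$, so repeated comparison and subtraction extract the input bits. The computation has a Boolean circuit of size $\tau^{O(1)}$, and each gate takes $O(1)$ units. A linear map reassembles the outputs. Arranging the units in fully connected layers costs a further polynomial factor.

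### A.2 PSEUDO-DIMENSION AND SIGN PATTERNS

The pseudo-dimension of a class $\mathcal F$ is the largest $n$ for which there are inputs $G_1,\dots,G_n$ and thresholds $\theta_1,\dots,\theta_n$ such that $(\mathbb 1[g(G_i)>\theta_i])_{i\le n}$ takes all $2^n$ values as $g$ ranges over $\mathcal F$. An affine space of functions of dimension $d$ has pseudo-dimension at most $d$. By Sauer's lemma, it produces at most $\sum_{i\le d}\binom ni$ such vectors.

We also use Warren's bound in the form of Goldberg & Jerrum (1995). For $N\ge W$, any $N$ polynomials of degree at most $D\ge1$ in $W$ real variables have at most $(8eDN/W)^W$ sign vectors in $\{-,0,+\}^N$. By padding, there are at most $(8eDN)^W$ for every $N\ge1$.

## B PROOFS

### B.1 SECTION 3

*Proof of Theorem 1.* The number $t_\psi(F,T,u)$ counts the homomorphisms $\phi:T\to G$ with $\phi(p)=u$ and $\chi_x(\phi(x))=1$ for all $x$. These include all maps counted by $\hom_\psi(F,u)$. It remains to find one tree for which there are no others.

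Order the colors used by $\psi$ as $z_1,\dots,z_m$ so that $z_i$ is an anchor of $S_i=\{z_i,\dots,z_m\}$. This is done by repeatedly removing an anchor. Let $F_i$ be the subgraph of $F$ induced by $\psi^{-1}(S_i)$. Take a maximal spanning forest of $F_m$, extend it to one of $F_{m-1}$, and continue until it is a spanning tree $T$ of $F_1=F$.

Let $\phi$ be counted by $t_\psi(F,T,u)$, and let $xy$ be an edge of $F$. Name its ends so that $\psi(x)=z_i$ and $\psi(y)\in S_i$. The path from $x$ to $y$ in $T$ lies in $F_i$, so $\phi(x)$ and $\phi(y)$ lie in one component of $G[S_i]$. Since $\chi_y(\phi(y))=1$, the node $\phi(y)$ has a neighbor of color $z_i$. That neighbor lies in the same component, so it is $\phi(x)$. Hence $\phi$ preserves every edge of $F$. ☐

*Proof of Corollary 1.* Let $\mathrm{inj}_\psi(F,u)$ count the injective maps among those counted by $\hom_\psi(F,u)$. Möbius inversion on partitions (Lovász, 2012, Chapter 5) gives
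$$\mathrm{inj}_\psi(F,u)=\sum_\pi\Big(\prod_{B\in\pi}(-1)^{|B|-1}(|B|-1)!\Big)\hom_\psi(F/\pi,u),\tag{1}$$
where $\pi$ ranges over the partitions of $V_F$ into independent sets on which $\psi$ is constant.

Take $(F,\psi)$ to be the given path, rooted at its first node. Every quotient is connected and has at most $n$ nodes and at most $s$ colors. By Theorem 1, each term of (1) is the same at $v$ and $v'$. Thus $\mathrm{inj}_\psi(F,v')=\mathrm{inj}_\psi(F,v)\ge1$. ☐

### B.2 SECTION 4

**Lemma 1.** *Let $s\ge1$. If $c$ is $s$-anchored and has no square of period at most $2s$, then $c_{3s}$ is $(s+1)$-centered.*

*Proof.* Let $K$ be a connected subgraph with at most $s+1$ colors under $c_{3s}$. It suffices to find a $c$-color that occurs exactly once in $K$. This is immediate if $K$ has at most $s$ colors under $c$. We may therefore assume that the set $S$ of its $c$-colors has size $s+1$. Nodes of $K$ with equal $c$-color are then related by $\equiv_{3s}$. From now on, "color" refers to $c$. Adjacent nodes have different colors, because there is no square of period $1$.

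Let $\Gamma$ be the connected graph on $S$ whose edges are the color pairs of the edges of $K$. For $i\le3s$, call a node of $G$ *$i$-typical* if it is related by $\equiv_i$ to a node of $K$. Two $i$-typical nodes of equal color are related by $\equiv_i$. By (L), if $i\ge1$ and $BB'$ is an edge of $\Gamma$, then every $i$-typical node of color $B$ has an $(i-1)$-typical neighbor of color $B'$. We can thus lift paths of $\Gamma$, losing one level per edge.

Choose $A\in S$ such that $\Gamma-A$ is connected, for example a leaf of a spanning tree. Let $z$ be an anchor of $S\setminus\{A\}$, and call the components of $G[S\setminus\{A\}]$ *pieces*. By lifting a path of $\Gamma-A$, every $(s-1)$-typical node of a piece reaches a node of color $z$ within $s-1$ steps inside that piece. The piece has only one such node. So any two of its $(s-1)$-typical nodes are joined inside it by a path with at most $2s-1$ nodes.

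*Claim.* Let $a\ne a'$ have color $A$, and let $q\in\mathcal N(a)$ and $q^*\in\mathcal N(a')$ be $(s-1)$-typical nodes of one piece $Q$. Then every $q'\in\mathcal N(a')$ with $q'\equiv_{2s-1}q$ lies in $Q$.

To see this, take a path $R$ from $q$ to $q^*$ in $Q$ with at most $2s-1$ nodes. By Corollary 1, a path $R'$ with the same colors starts at $q'$, and it stays in the piece of $q'$. If this piece were not $Q$, then $a,R,a',R'$ would be a square of period at most $2s$. This proves the claim.

If $A$ occurs once in $K$, we are done. Otherwise take a shortest path in $K$ between two distinct nodes of color $A$. Its interior is nonempty and lies in one piece $Q$. Call a node of $K$ *attached* if it has color $A$ and a neighbor in $K\cap Q$. There are at least two attached nodes.

Let $a$ be attached, and let $x$ be a neighbor of $a$ in $K$, of color $B$. We show that $x\in Q$. Lifting a path of $\Gamma-A$ from a node of $K\cap Q$ gives a $(2s+1)$-typical node $q\in Q$ of color $B$. Since $AB$ is an edge of $\Gamma$, the node $q$ has a neighbor $a^*$ of color $A$.

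- If $a^*\ne a$, the claim for the pair $(a^*,a)$ gives $x\in Q$, because $x\equiv_{2s-1}q$.
- If $a^*=a$, take another attached node $\tilde a$. It has a $(3s-1)$-typical neighbor $\tilde q$ of color $B$. The claim for $(a,\tilde a)$ gives $\tilde q\in Q$. The claim for $(\tilde a,a)$, with $\tilde q$ in the role of $q$, then gives $x\in Q$.

The nodes of $K\cap Q$ together with the attached nodes are therefore closed under adjacency in $K$, so they make up all of $K$. In particular, all nodes of $K$ of color $z$ lie in $Q$, and there is exactly one. ☐

**Lemma 2.** *Let $s\ge1$. If $c$ is $s$-anchored and $(s+1)$-centered, then $c_{2s}$ is $(s+1)$-anchored.*

*Proof.* Let $S$ be a nonempty set of at most $s+1$ colors of $c_{2s}$, and let $S_0$ be the set of their underlying $c$-colors. If $|S_0|\le s$, any member of $S$ that refines an anchor of $S_0$ is an anchor of $S$. So assume $|S_0|=|S|=s+1$.

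Join two members of $S$ if they occur on adjacent nodes of $G$. If the resulting graph is disconnected, each of its components has an anchor by the previous case, and such an anchor is also an anchor of $S$. Otherwise let $T$ be a spanning tree of this graph.

A *lift* is a homomorphism $T\to G$ that sends each $x\in S$ to a node with the $c$-color underlying $x$. Let $N_x(v)$ count the lifts that send $x$ to $v$. As $T$ has $s$ edges, this number depends only on $c_s(v)$. Let $N_x$ be its value on the nodes of $c_{2s}$-color $x$.

Choose $x$ with $N_x$ maximal. Suppose that two distinct nodes $v,v'$ of color $x$ lie in one component of $G[S]$. They lie in one component $K$ of $G[S_0]$. Some $c$-color occurs exactly once in $K$, say the one underlying $y\in S$, at the node $w$. Every lift through $v$ or $v'$ sends $y$ to $w$, so
$$N_y(w)\ge N_x(v)+N_x(v')=2N_x.$$

Starting at $v$ and applying (L) along $T$ constructs a lift. At most $s$ levels are lost on any branch, so this lift sends $y$ to a node that is related by $\equiv_s$ to the nodes of color $y$. That node is $w$. Hence $N_x\ge1$ and $N_y=N_y(w)\ge2N_x$, contradicting maximality. So $x$ is an anchor. ☐

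*Proof of Theorem 2.* There is no square of period $1$, so $c$ is $1$-anchored. Refinement creates no squares. Suppose $c_m$ is $i$-anchored, with $i<s$. By Lemma 1, $c_{m+3i}$ is $(i+1)$-centered, and it is still $i$-anchored. By Lemma 2, $c_{m+5i}$ is $(i+1)$-anchored. The total number of rounds is $\sum_{i<s}5i=5\binom s2$. ☐

*Proof of Theorem 3.* Replacing $G$ by $\mathrm{EGO}_u^{6\kappa^2}(G)$, with the restricted coloring $c$, changes neither the counts at $u$ nor $c_{j+s}(u)$. It therefore leaves the input unchanged. So assume that $G$ has no repetition of period at most $3\kappa$.

*Removing monochromatic edges.* These edges form a matching. Obtain $G^\circ$ by subdividing each of them with a new node labeled $*$. Let $c^\circ$ equal $c$ on old nodes and a new color $*$ on new nodes.

We check that $c^\circ$ has no square of period at most $3\kappa$. No two new nodes are adjacent, so deleting the new nodes from such a square leaves a square in $G$. Its period must be $1$. As $c^\circ$ has no monochromatic edge, the original square reads $a{*}a{*}$ or ${*}a{*}a$. Then some node of $G$ meets two monochromatic edges, a contradiction. Since $2s-2\le3\kappa$, Theorem 2 shows that $(c^\circ)_j$ is $s$-anchored.

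The colors $c$ show which edges are subdivided. By induction on $t$, the depth-$t$ unfolding of $G^\circ$ at an old node can be built from the depth-$t$ unfolding of $G$ at that node. At a new node, it can be built from those at the two ends of its edge.

Define $\hat c(v)=c_j(v)$ on old nodes, and give the new node on $vw$ the color $(*,\{\!\{c_j(v),c_j(w)\}\!\})$. By the previous paragraph, $\hat c$ refines $(c^\circ)_j$, so it is $s$-anchored. Also, the depth-$s$ unfolding of $(G^\circ,\hat c)$ at $u$ can be built from the input.

*Counting.* For a matching $M$ of $P$, let $P^M$ be obtained by subdividing the edges of $M$ with nodes labeled $*$. It has at most $s$ nodes. Sorting embeddings by the set of edges that they send to monochromatic edges gives
$$\mathrm{sub}(P,G,u)=\sum_M\mathrm{sub}(P^M,G^\circ,u).$$
By (1), applied with labels as colors, each summand is an integer combination of homomorphism counts of connected labeled graphs $F$ with at most $s$ nodes. By Theorem 1, each such count equals
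$$\sum_\psi\ \min_T\ t_\psi(F,T,u),$$
where $\psi$ ranges over the label-respecting assignments of $\hat c$-colors. Only assignments realized by a homomorphism from one fixed spanning tree contribute. There are at most $\Delta^{s-1}$ of these, and they can be listed from the depth-$s$ unfolding. The dynamic program for $t_\psi$ runs on the same unfolding.

Finally, $\mathrm{ind}(P,G,u)=\sum_E(-1)^{|E|}\mathrm{sub}(P+E,G,u)$, summed over the sets $E$ of non-edges of $P$. There are $2^{O(\kappa^2)}$ choices of $E$, $M$, the partition and $T$, which gives the running time. ☐

*Proof of Corollary 2.* (a) Apply Theorem 3 with $c=\mathrm{WL}^{\ell-6\kappa^2}$. The two nodes give the algorithm the same input, so their induced counts agree for all patterns with at most $\kappa$ nodes. Taking each $k$-ego-net as the pattern shows that it embeds in the other as an induced rooted subgraph. Hence they are isomorphic.

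(b) Choose $k=\kappa\ge2$ at least as large as both orders, and choose $\ell$ so that $\mathrm{WL}^{\ell-6\kappa^2}$ is stable on both graphs. No node is repetitive. The common cover gives a node in each graph, the two having equal type, and (a) applies. ☐

### B.3 SECTION 5

We first give a version of WL hashing whose cost depends only on $\eta$ and $\Delta$, apart from reading the labels. Fix a prime $p$ with $\eta^3\Delta<p\le2\eta^3\Delta$.

**Lemma 3.** *There is a GNN with $O(\sigma)+\ell\log^{O(1)}p$ parameters whose layer $t\le\ell$ computes an integer $z_t(v)\in[0,p)$ that encodes $\mathrm{WL}^t(G,v)$ injectively on $\mathcal G$.*

*Proof.* At most $\eta$ colors occur at each depth. Distinct depth-$1$ colors have vectors $h^0_v\|\sum_wh^0_w$ that differ modulo $p$. A random linear form over $\mathbb F_p$ identifies a given pair with probability $1/p$, so some form separates all pairs. Use it for $z_1$.

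For $t\ge1$, set
$$z_{t+1}(v)=b\,z_t(v)+\sum_{w\in\mathcal N(v)}(a+z_t(w))^{-1}\quad\text{in }\mathbb F_p,$$
with $a$ and $b$ chosen as follows. For two distinct neighbor multisets, the difference of the sums is a nonzero rational function of $a$, because all multiplicities are below $p$. Its numerator has degree less than $\eta$. Avoiding all poles and all these zeros excludes at most $\eta+\binom\eta2(\eta-1)<p$ values of $a$. Once $a$ is fixed, each pair of colors with different $z_t$ excludes one value of $b$. So suitable $a$ and $b$ exist.

Layer $t$ outputs $z_t$ and the modular inverse needed by the next layer, both as integers. Apart from the initial linear form, each update is a polynomial-time computation on $O(\log p)$ bits, and Section A.1 applies. ☐

*Proof of Theorem 4.* The output of an $\ell$-layer GNN is constant on each type, which proves necessity. For sufficiency, run the network of Lemma 3 throughout. We construct alongside it a function $g$ that agrees with $f$ at all non-repetitive nodes. If $\ell<6\kappa^2$, take $g=0$. Otherwise put $l=\ell-6\kappa^2$, and let $s$ and $j$ be as in Theorem 3.

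*Collecting the unfolding.* After layer $l+j$, each node holds its label index, $z_l$ and $z_{l+j}$. The next $s$ layers collect the depth-$s$ unfolding with these annotations. Encode each unfolding canonically by a positive integer $x$ with $\Delta^{O(\kappa)}\log p$ bits, and let each node send $(x,x^2,\dots,x^\Delta)$.

A node receives the power sums of its neighbors' codes, regarded as a multiset padded with zeros to size $\Delta$. Newton's identities give the monic polynomial with these roots, and its integer roots can be found in polynomial time. The node thus recovers the codes and forms its next unfolding.

*Computing $g$.* In case (i), let $g$ be the output of the algorithm of Theorem 3.

In case (ii), run that algorithm on all patterns with at most $\kappa$ nodes, each node within distance $k$ of the root. For each of the $2^{O(\kappa^2)}$ unlabeled shapes, only the at most $\Delta^\kappa$ labelings realized by homomorphisms from a spanning tree need to be tried. At a non-repetitive node, a largest pattern with positive induced count is the ego-net. Output a canonical positive integer code for such a pattern, or $0$ if there is none. On integers, the indicator of a single value is a combination of three ReLUs. A linear combination of $\mu$ such indicators maps each ego-net code to its value under $f$. Let $g$ be the result.

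By Section A.1, these steps take $2^{O(\kappa^2)}\Delta^{O(\kappa)}\log^{O(1)}p$ parameters, plus $O(\mu)$ in case (ii). They end by layer $l+j+s\le\ell$, after which $g$ is carried forward.

*Correcting the repetitive types.* The difference $f-g$ vanishes on all non-repetitive types. On a repetitive type $\tau$ it has a constant value $w_\tau$, since both $f$ and $g$ are constant there. Writing $z_\tau$ for the code of $\tau$, we have
$$f(G,v)=g(G,v)+\sum_{\tau\text{ repetitive}}w_\tau\,\mathbb 1[z_\ell(v)=z_\tau].\tag{2}$$
Appending this computation to the last update takes $O(\rho+1)$ parameters. ☐

*Proof of Theorem 5.* In case (ii), vary only the $\mu$ ego-net values and the $\rho$ weights in (2). The output is linear in them, so the pseudo-dimension is at most $\mu+\rho$.

In case (i), supply the pattern and the choice between sub and ind to the circuit as binary biases. Vary these and the weights in (2). The class is a union of $M$ affine spaces of dimension at most $\rho$, where $\log M=O(\kappa^2+\kappa\log\sigma)$. If it pseudo-shatters $n\ge10\rho$ graphs, then
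$$2^n\le M\sum_{i\le\rho}\binom ni\le M2^{n/2}.$$
So its pseudo-dimension is at most $\max\{10\rho,2\log_2M\}$.

Now let all $W$ parameters vary. List the at most $W$ ReLU units in order of evaluation. Over all of $\mathcal G$, a unit has one pre-activation per type. Once the on/off states of the earlier units are fixed on all types, these are $\eta$ polynomials of degree at most $W$ in the parameters. By Section A.2, there are at most $(8e\eta W)^{W^2}$ joint states. In each state, the output on a graph is a polynomial of degree at most $W$. The number of threshold vectors on $n$ graphs is therefore at most
$$(8e\eta W)^{W^2}(8enW)^W.\tag{3}$$
If this is at least $2^n$, then $n=O(W^2\log(\eta W))$. ☐

*Proof of Proposition 1.* For $x\in\{0,1\}^n$, build $G_{x,0}$ from a hexagon and $G_{x,1}$ from two disjoint triangles. Label the six cycle nodes $2$, and attach to each of them a path labeled $x_1,\dots,x_n$. Every GNN has the same output on $G_{x,0}$ and $G_{x,1}$.

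For $\varepsilon:\{0,1\}^n\to\{0,1\}$, let $\mathcal G_\varepsilon=\{G_{x,\varepsilon(x)}:x\in\{0,1\}^n\}$. At depth $\ell=n+1$ and beyond, a type amounts to the word $x$ and the distance to the cycle. Hence $\eta=(n+1)2^n$. Nodes of equal type lie in the same graph and are related by an automorphism, so $\mathcal G_\varepsilon$ is $(\ell,k)$-identifiable for all $k$.

A GNN that counts triangles labeled $2$ on $\mathcal G_\varepsilon$ has positive output on $G_{x,0}$ exactly when $\varepsilon(x)=1$. Suppose that $W$ parameters suffice for every $\varepsilon$. An architecture is a sequence of widths with sum at most $W$, together with the positions of the aggregations, so there are $2^{O(W)}$ architectures. Together they produce $2^{2^n}$ threshold vectors on the $2^n$ graphs $G_{x,0}$. By (3), $2^n=O(W^2\log(\eta W))$. Therefore $W=\Omega(\sqrt{2^n/n})=\Omega(\sqrt\eta/\log\eta)$. ☐
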